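# Relaxation along the direction of least entropy production in anisotropic heat baths

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the degrees of freedom of an overdamped system are exposed to different temperatures, a potential generally cannot hold a correlated state without producing entropy. Movilla Miangolarra, Taghvaei and Georgiou identified the potential that makes the instantaneous production smallest. We ask where the system goes when this potential is applied at every instant, and how much entropy is produced on the way.

We work on Euclidean space or a torus, in any dimension, with pairwise distinct temperatures. The flow conserves every one-dimensional marginal, and the entropy it produces equals the correlation it erases. It also dissipates a temperature-weighted Fisher information. We use this to construct global weak solutions from every state of finite variance and finite Fisher information. Their limit points are mixtures of product states on disjoint boxes, and these mixtures are exactly the states at rest.

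On the torus, below an explicit and sharp threshold on the Fisher information, these solutions converge to the product of the initial marginals. The entropy produced is then the initial total correlation, whatever the temperatures. The same holds for Gaussian solutions on Euclidean space, with no threshold. Uniqueness of weak solutions and the fate of general positive states remain open.

## I. Introduction

Correlations are expensive to keep across a temperature difference. The interaction that ties a hot degree of freedom to a cold one also lets heat pass between them. A controller that wishes to dissipate little must therefore let some of the correlation go. The simplest rule is to make the entropy production as small as possible at each moment, a dynamical counterpart of Prigogine's principle for steady states [2].

We study this rule in the setting of Movilla Miangolarra, Taghvaei and Georgiou [1]. They consider a Langevin system with one heat bath per degree of freedom, of which the Brownian gyrator [3] is the basic example. They show that the potential of least entropy production rate solves a weighted Poisson equation [1, Prop. 6]. They compute it for Gaussian states and plot planar Gaussian streamlines with the covariance determinant held fixed. They do not address whether the feedback generates an evolution for general states, or where it ends. With a single bath the question does not arise, since the optimal potential simply holds the state in place.

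The evolution turns out to be a flow on couplings with fixed marginals. The closest such flows that we know of are the projected Langevin dynamics of Conforti, Lacker and Pal [4], and the marginal-conserving diffusion of Mohanty and Ro [5], for which total correlation is a Lyapunov functional. In both, conservation of the marginals is built into the model. Here it results from minimizing dissipation, and the equation is different. Our main tool is a monotonicity formula for Fisher information, in the tradition of McKean [6] and of Guillen and Silvestre [7] in kinetic theory.

The paper is organized as follows. Sections II and III recall the model and define the flow. Section IV gives two balance laws. The first identifies entropy production with loss of correlation. The second, our first main result, is an exact dissipation identity for the Fisher information of regular states. Section V turns this identity into global existence for states of finite variance and finite Fisher information, our second main result.

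Section VI classifies the states at rest and shows that they attract every solution of bounded Fisher information. It also gives our third main result, a sharp threshold on the torus below which the solutions of Section V decorrelate completely. Finally, Section VII gives exponential rates for Gaussian solutions, and Section VIII constructs exponentially convergent solutions on the two-dimensional torus throughout the range below the threshold.

## II. Langevin Systems with Several Heat Baths

The configuration space $\mathbb X$ is $\mathbb R^n$ or $\mathbb T^n=\mathbb R^n/\mathbb Z^n$, with $n\ge2$. The friction coefficient and the Boltzmann constant are set to one. The temperatures in $T=\operatorname{diag}(T_1,\dots,T_n)$ are positive and **pairwise distinct** throughout. The system obeys
$$
dX_t=-\nabla U(t,X_t)\,dt+\sqrt{2T}\,dB_t ,
$$
and we work with its Fokker–Planck equation
$$
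\partial_t\rho+\nabla\cdot(\rho v)=0,\qquad v=-\nabla U-T\nabla\ell,\qquad \ell:=\log\rho. \tag{1}
$$

Write $\langle v,w\rangle_{\rho M}=\int v'Mw\,\rho\,dx$, where the prime denotes transpose and $M$ is omitted when it is the identity. The heat drawn from the $i$-th bath has rate $\dot Q_i=\int\rho\,v_i\,\partial_iU\,dx$. With $S_{\rm sys}(\rho)=-\int\rho\log\rho\,dx$, the entropy rates of the system, of the environment, and in total are [1, Sec. II]
$$
\dot S_{\rm sys}=-\langle v,\nabla\ell\rangle_\rho,\qquad
\dot S_{\rm env}=-\sum_i\frac{\dot Q_i}{T_i}=-\langle v,\nabla U\rangle_{\rho T^{-1}},\qquad
\dot S_{\rm tot}=\|v\|^2_{\rho T^{-1}}. \tag{2}
$$

Let $\rho_k$ be the $k$-th marginal of $\rho$, and let $\bar\rho(x)=\prod_k\rho_k(x_k)$. The *total correlation*, which is the mutual information when $n=2$, is
$$
I(\rho)=\int\rho\log(\rho/\bar\rho)\,dx=S_{\rm sys}(\bar\rho)-S_{\rm sys}(\rho).
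$$
It is nonnegative and vanishes only for $\rho=\bar\rho$.

## III. Thermodynamic States and the Flow

We allow densities that vanish somewhere. A *state* is a probability density with $\sqrt\rho\in H^1(\mathbb X)$ and finite variance, and $\nabla\ell$ means $\nabla\rho/\rho$ on $\{\rho>0\}$. Set
$$
F(\rho)=\|\nabla\ell\|^2_{\rho T^{-1}},\qquad \Phi(\rho)=F(\rho)+\int V\rho\,dx,\qquad K_R=\{\rho:\Phi(\rho)\le R\},
$$
where $V(x)=|x|^2$ on $\mathbb R^n$ and $V=0$ on $\mathbb T^n$. We call $F$ the Fisher information.

The following facts are standard. The functional $F$ is convex and lower semicontinuous. Each $K_R$ is compact in $L^1$, by Rellich's theorem and tightness. It is also bounded in $L^p$ for some $p>1$, and together with the moment bound this makes $S_{\rm sys}$ finite and continuous on $K_R$. Since $\partial_k\log\rho_k$ is the conditional mean of $\partial_k\ell$ given $x_k$, we have Carlen's superadditivity [8],
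$$
\mathcal E(\rho):=F(\rho)-F(\bar\rho)=\sum_k\frac1{T_k}\int\rho\,(\partial_k\ell-\partial_k\log\rho_k)^2dx\ \ge0. \tag{3}
$$

Conservative forces are represented by the space $G_\rho$, the closure of $\{\nabla\phi:\phi\in C_c^\infty(\mathbb X)\}$ in $L^2(\rho)$. Its orthogonal complement consists of the fields $w\in L^2(\rho)$ with $\nabla\cdot(\rho w)=0$. By truncation and mollification, $G_\rho$ contains $\nabla\phi$ whenever $\phi\in C^1$ and $\|\nabla\phi\|_\rho<\infty$.

The least entropy production rate at $\rho$ is
$$
\sigma(\rho)=\min_{g\in G_\rho}\|g+T\nabla\ell\|^2_{\rho T^{-1}}\ \le\ T_{\max}^2F(\rho). \tag{4}
$$
The minimizer $g_\rho$ plays the role of $\nabla U$. The corresponding velocity $v_\rho=-g_\rho-T\nabla\ell$ is the only field in $L^2(\rho)$ satisfying
$$
v_\rho+T\nabla\ell\in G_\rho,\qquad\nabla\cdot(\rho T^{-1}v_\rho)=0. \tag{5}
$$
When $g_\rho=\nabla U$, the second condition is the Poisson equation $\nabla\cdot(\rho T^{-1}\nabla U)=-\Delta\rho$ of [1, Prop. 6]. The flow that we study is
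$$
\partial_t\rho+\nabla\cdot(\rho v_\rho)=0. \tag{6}
$$
A *trajectory* is an $L^1$-continuous curve $\rho:[0,\infty)\to K_R$, for some $R$, that solves (6) in distributions. We write $\rho_0=\rho(0)$ and $S_{\rm tot}=\int_0^\infty\sigma(\rho(t))\,dt$.

Two lemmas, proved in the Appendix, let us work with such states. The first is a form of a known density theorem for weighted Sobolev spaces [9], [10]. The second is a statement of Mosco-convergence type; see [11] for that subject.

**Lemma 1.** *Let $\rho$ be a state and $u$ a bounded function. If $\nabla(\rho u)=u\nabla\rho+\rho h$ in distributions, with $h\in L^2(\rho)$, then $h\in G_\rho$.*

**Lemma 2.** *If $\rho^j\to\rho$ in $L^1$ within some $K_R$, then $\rho^jv_{\rho^j}\to\rho v_\rho$ weakly in $L^1$, and $\sigma(\rho)\le\liminf_j\sigma(\rho^j)$.*

**Remark 1.** Equation (6) is nonlocal and degenerate. In its linearization at the uniform state on $\mathbb T^n$, a mode with wave vector $\kappa\neq0$ decays at the rate
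$$
\sum_kT_k\kappa_k^2-\frac{|\kappa|^4}{\sum_k\kappa_k^2/T_k},
$$
which vanishes on every coordinate axis. Compactness therefore has to come from somewhere other than parabolic smoothing. $\Box$

## IV. Two Balance Laws

### A. Marginals and entropy

**Proposition 1.** *Along every trajectory, each marginal $\rho_k$ is constant in time, $\dot S_{\rm env}=0$, and*
$$
\int_0^t\sigma(\rho(s))\,ds=I(\rho_0)-I(\rho(t)). \tag{7}
$$

*Proof.* Let $\phi\in C^1$ depend on $x_k$ only, with $\|\nabla\phi\|_\rho<\infty$. By (5),
$$
\langle v_\rho,\nabla\phi\rangle_\rho=T_k\langle v_\rho,\nabla\phi\rangle_{\rho T^{-1}}=0. \tag{8}
$$
Testing (6) with smooth functions of $x_k$ of compact support in that variable shows that $\rho_k$ is constant.

Since $g_\rho\in G_\rho$, condition (5) also gives $\dot S_{\rm env}=-\langle v_\rho,g_\rho\rangle_{\rho T^{-1}}=0$. The first formula in (2) holds along trajectories (Appendix A), so
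$$
\dot S_{\rm sys}=\langle v_\rho,v_\rho+g_\rho\rangle_{\rho T^{-1}}=\sigma(\rho).
$$
As $S_{\rm sys}(\bar\rho)$ is constant, (7) follows. ∎

### B. Fisher information

Call a state *regular* if it is positive and $\ell\in C^3$. On $\mathbb R^n$ we also require that $\rho$ have moments of all orders, and that the derivatives of $\ell$ of orders one to three grow at most polynomially. For such a state put
$$
q_k=\frac{4\,\partial_{kk}\sqrt\rho}{\sqrt\rho}=2\partial_{kk}\ell+(\partial_k\ell)^2,\qquad q=\sum_k\frac{q_k}{T_k}.
$$
The first variation of $F$ is $-q$. A velocity $v$ therefore changes $F$ at the rate $-\langle v,\nabla q\rangle_\rho$. Although $v_\rho$ depends nonlocally on $\rho$, its effect on $F$ is local and has a sign.

**Proposition 2.** *For every regular state,*
$$
\langle v_\rho,\nabla q\rangle_\rho=D(\rho):=\sum_{i,k}\frac{(T_i-T_k)^2}{T_iT_k}\int\rho\,(\partial_{ik}\ell)^2\,dx. \tag{9}
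$$
*In particular, $\frac{d}{dt}F=-D$ along smooth positive trajectories on $\mathbb T^n$ and along Gaussian trajectories on $\mathbb R^n$.*

*Proof.* Direct differentiation gives
$$
\rho\,\partial_iq_k=2\,\partial_k(\rho\,\partial_{ik}\ell).
$$
This is the componentwise form of the familiar identity for the Bohm potential; see, e.g., [12]. Define
$$
w=\nabla q-T^{-1}\nabla\sum_kq_k .
$$
Then
$$
\rho w_i=\sum_k\partial_kA_{ik},\qquad A_{ik}=2\Big(\frac1{T_k}-\frac1{T_i}\Big)\rho\,\partial_{ik}\ell .
$$
The matrix $A$ is skew-symmetric. Hence $\nabla\cdot(\rho w)=0$, and $w$ is orthogonal to $G_\rho$.

Since $\nabla\sum_kq_k\in G_\rho$, the second condition in (5) gives $\langle v_\rho,\nabla q\rangle_\rho=\langle v_\rho,w\rangle_\rho$. The first condition and an integration by parts give
$$
\langle v_\rho,w\rangle_\rho=-\langle T\nabla\ell,w\rangle_\rho=\sum_{i,k}T_i\int A_{ik}\,\partial_{ik}\ell\,dx
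=\sum_{i,k}2\Big(\frac{T_i}{T_k}-1\Big)\int\rho\,(\partial_{ik}\ell)^2dx .
$$
Symmetrizing in $i$ and $k$ yields (9). ∎

**Remark 2.** Suppose that $\rho$ is regular and that all its conditional laws $\rho(\cdot\,|x_k)$ satisfy a Poincaré inequality with constant $C_P$. Applying this inequality to $\partial_k\ell$ in (3) gives
$$
\mathcal E(\rho)\le\frac{C_P}{\vartheta}D(\rho),\qquad\vartheta:=\min_{i\ne k}\frac{(T_i-T_k)^2}{T_i}. \tag{10}
$$
The rates in Sections VII and VIII come from this estimate. $\Box$

## V. Existence of Trajectories

Identity (9) suggests that the flow cannot leave the compact set $K_R$, but it is only available at regular states. We therefore evaluate the velocity at a proximal point of $\Phi$. Such a point is the square of a Schrödinger ground state, and so it is regular. The use of proximal points to prove invariance comes from nonsmooth control theory [13]. A similar regularization is used in density-functional theory [14].

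**Proposition 3.** *Every state $\rho_0$ on $\mathbb R^n$ or $\mathbb T^n$ is the initial point of a trajectory with $F(\rho(t))\le F(\rho_0)$ for all $t\ge0$.*

*Proof.* Fix an integer $m>n/2+3$ and let $\mathcal H=H^{-m}(\mathbb X)$. Functions in $H^m$ are bounded together with their first three derivatives, and $L^1$ embeds continuously in $\mathcal H$. The topologies of $L^1$ and $\mathcal H$ agree on each compact set $K_R$.

Extend $\Phi$ by $+\infty$ outside the states. It is then proper, convex and lower semicontinuous on $\mathcal H$. For $\varepsilon>0$ let
$$
\Phi_\varepsilon(\xi)=\min_\rho\Big\{\Phi(\rho)+\frac1{2\varepsilon}\|\xi-\rho\|_{\mathcal H}^2\Big\},
$$
and let $P_\varepsilon\xi$ be the minimizer. By the Moreau–Yosida theory [15, Ch. II], $P_\varepsilon$ is 1-Lipschitz, $\Phi_\varepsilon$ is $C^1$, and $d\Phi_\varepsilon(\xi)$ is a subgradient of $\Phi$ at $P_\varepsilon\xi$.

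*Step 1: proximal points are regular.* Write $d\Phi_\varepsilon(\xi)$ as the pairing with $-\phi$, where $\phi\in H^m$. The subgradient inequality says that $\rho=P_\varepsilon\xi$ minimizes $\Phi(\rho)+\int\phi\rho\,dx$ over all states. Thus $f=\sqrt\rho$ minimizes a Rayleigh quotient, and for some constant $E$,
$$
4\sum_kT_k^{-1}\partial_{kk}f=(V+\phi-E)f. \tag{11}
$$
By elliptic regularity and Harnack's inequality [16], $f$ is $C^3$ and positive. This suffices on the torus.

On $\mathbb R^n$, rescale the ball of radius $1/(1+|x|)$ around $x$ to the unit ball. The zero-order coefficient in (11) is then bounded in $C^2$, uniformly in $x$. The Harnack and Schauder estimates give
$$
|\nabla^jf(x)|\le C(1+|x|)^jf(x),\qquad j\le3,
$$
so the derivatives of $\ell$ grow polynomially. Next, test (11) with $e^{2\min(|x|,L)}f$. This gives
$$
\int\big(V+\phi-E-4/T_{\min}\big)\,e^{2\min(|x|,L)}\rho\,dx\le0 .
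$$
The bracket exceeds one outside a fixed ball. Letting $L\to\infty$, we find $\int e^{2|x|}\rho\,dx<\infty$.

Hence $\rho$ is regular, and (11) reads $q=V+\phi-E$.

*Step 2: an approximate flow.* Put $B(\rho)=-\nabla\cdot(\rho v_\rho)$. On $K_R$ the currents $\rho v_\rho$ are bounded in $L^1$ and tight, by (4) and the moment bound. The gradients of functions in the unit ball of $H^m$ are bounded and equicontinuous. Lemma 2 therefore shows that $B:K_R\to\mathcal H$ is continuous.

Consider the equation
$$
\dot\xi=B(P_\varepsilon\xi),\qquad\xi(0)=\rho_0 .
$$
The quantity $\Phi(P_\varepsilon\xi)\le\Phi_\varepsilon(\xi)$ is bounded on bounded sets. So the right-hand side is continuous and maps bounded sets into compact sets. Schauder's fixed point theorem gives a local $C^1$ solution $\xi^\varepsilon$.

Let $\rho^\varepsilon=P_\varepsilon\xi^\varepsilon$. Step 1, identity (9), and (8) applied to each term of $V$ give
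$$
\frac d{dt}\Phi_\varepsilon(\xi^\varepsilon)=-\langle v_{\rho^\varepsilon},\nabla\phi\rangle_{\rho^\varepsilon}
=-\langle v_{\rho^\varepsilon},\nabla q-\nabla V\rangle_{\rho^\varepsilon}=-D(\rho^\varepsilon).
$$
Since $\Phi_\varepsilon(\rho_0)\le\Phi(\rho_0)$, it follows that
$$
\Phi(\rho^\varepsilon(t))+\frac1{2\varepsilon}\|\xi^\varepsilon(t)-\rho^\varepsilon(t)\|^2_{\mathcal H}+\int_0^tD(\rho^\varepsilon)\,ds\le\Phi(\rho_0)=:R. \tag{12}
$$
Thus $\rho^\varepsilon(t)\in K_R$, and $\dot\xi^\varepsilon$ is bounded independently of $t$ and $\varepsilon$. The solution therefore extends to all $t\ge0$.

*Step 3: the limit.* The curves $\xi^\varepsilon$ are uniformly Lipschitz and stay within $\sqrt{2\varepsilon R}$ of the compact set $K_R$. By the Arzelà–Ascoli theorem, along a sequence $\varepsilon\to0$, both $\xi^\varepsilon$ and $\rho^\varepsilon$ converge locally uniformly to a continuous curve $\rho$ in $K_R$. Continuity of $B$ gives
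$$
\rho(t)=\rho_0+\int_0^tB(\rho(s))\,ds,
$$
so $\rho$ is a trajectory. By Proposition 1, $\int V\rho\,dx$ is constant. Hence $\Phi(\rho(t))\le\Phi(\rho_0)$ gives the stated bound on $F$. ∎

## VI. Where the Flow Ends

### A. States at rest

Among the positive states considered in [1], only product states can be held without entropy production [1, Lemma 1]. The larger space of Section III contains other such states.

A *tile* is a product state $\tau(x)=\prod_k\tau_k(x_k)$ whose continuous factors have connected positivity sets. Thus $\{\tau>0\}$ is an open box. Its sides may be unbounded intervals or, on the torus, whole circles. A *mosaic* is a state that is a finite or countable convex combination of tiles with pairwise disjoint boxes.

**Proposition 4.** *A state satisfies $\sigma(\rho)=0$ if and only if it is a mosaic.*

*Proof.* By (4), $\sigma(\rho)=0$ means that $T\nabla\ell\in G_\rho$.

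Let $\rho=\sum_jm_j\tau^j$ be a mosaic, and let $[\,\cdot\,]_L$ denote truncation to $[-L,L]$. Define $u=\sum_kT_k[\log\tau_k^j]_L$ on the $j$-th box, and $u=0$ outside the boxes. The map $s\mapsto s[\log s]_L$ is Lipschitz, so we may differentiate tile by tile and sum in $W^{1,1}$. This gives $\nabla(\rho u)=u\nabla\rho+\rho h$, where on the $j$-th box
$$
h_k=T_k\,\partial_k\ell\;\mathbf 1_{\{|\log\tau^j_k|<L\}} .
$$
By Lemma 1, $h\in G_\rho$. Letting $L\to\infty$ gives $T\nabla\ell\in G_\rho$.

Conversely, suppose that $T\nabla\ell\in G_\rho$. We proceed in three steps.

*Step 1: a local equation.* For $i\ne k$ and $\zeta\in C_c^\infty$, the current $J=\partial_k(\zeta\rho)e_i-\partial_i(\zeta\rho)e_k$ is divergence-free. It has the form $\rho w$ with $w\in L^2(\rho)$. Hence
$$
0=\int J'T\nabla\ell\,dx=(T_i-T_k)\int\rho\,\big(\zeta\,\partial_i\ell\,\partial_k\ell-\partial_{ik}\zeta\big)\,dx .
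$$
In other words,
$$
\partial_{ik}\rho=\rho\,\partial_i\ell\,\partial_k\ell\in L^1. \tag{13}
$$

*Step 2: coordinate planes.* Let $p(a,b)$ be the restriction of $\rho$ to a plane in the directions $i,k$, lifted periodically in the case of the torus. For almost every such plane, $p$, $\partial_ap$, $\partial_bp$ and $\partial_{ab}p$ are locally integrable and satisfy (13). In particular, $p$ has a continuous version.

On the open set $\{p>0\}$, equation (13) says that $\partial_b(\partial_ap/p)=0$. So, for any two points of a rectangle contained in this set,
$$
p(a,b)\,p(a_0,b_0)=p(a,b_0)\,p(a_0,b). \tag{14}
$$
Suppose that $p(a_0,b_0)>0$. Let $\mathcal A\ni a_0$ and $\mathcal B\ni b_0$ be the maximal intervals on which $p(\cdot,b_0)$ and $p(a_0,\cdot)$ are positive. Fix a compact interval $\mathcal B_0\subset\mathcal B$ containing $b_0$, and consider the set of $a\in\mathcal A$ for which $p>0$ on $[a_0,a]\times\mathcal B_0$. This set contains $a_0$ and is open. It is also closed in $\mathcal A$, because (14) passes to the limit with a positive right-hand side.

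Hence (14) holds on $\mathcal A\times\mathcal B$ and, by continuity, on its closure. Every point of $\mathcal A\times\mathcal B$ thus has the same two maximal intervals, and the profiles of $p$ along them agree up to constant factors.

*Step 3: boxes.* Choose a version of $\sqrt\rho$ that is continuous and $H^1$ on almost every line parallel to an axis. For almost every $x$ with $\rho(x)>0$, restrict $\rho$ to the line through $x$ in direction $k$. Let $\tau_k^x$ be its normalized restriction to the component of the positivity set containing $x_k$, and let $\tau^x=\prod_k\tau_k^x$.

By Step 2, for almost every such $x$ and almost every $s$ with $\tau_i^x(s)>0$, replacing $x_i$ by $s$ leaves every $\tau^x_k$ unchanged. It also multiplies $\rho$ by $\tau^x_i(s)/\tau^x_i(x_i)$. Change the coordinates one at a time and use Fubini's theorem. For almost every $x$ with $\rho(x)>0$, and almost every $y$ in the box of $\tau^x$, we obtain
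$$
\tau^y=\tau^x,\qquad\rho(y)=\frac{\rho(x)}{\tau^x(x)}\,\tau^x(y).
$$
Two such boxes that meet have an open intersection, and therefore coincide. There are countably many of them, and they cover $\{\rho>0\}$ up to a null set. So $\rho$ is a mosaic. ∎

**Remark 3.** A correlated mosaic can have uniform marginals. On the circle let $b(s)=\cos^2(5\pi s/2)$ for $|s|<1/5$, and $b(s)=0$ elsewhere. Then
$$
\rho(x)=5\sum_{j=0}^4b(x_1-j/5)\,b(x_2-2j/5)
$$
consists of five tiles with disjoint boxes on $\mathbb T^2$. Both marginals are uniform, because $\sum_jb(s-j/5)=1$ and $\int b=1/5$. $\Box$

### B. Long-time behavior

**Proposition 5.** *Every $L^1$ limit point $\rho_\infty$ of a trajectory, as $t\to\infty$, is a mosaic with the marginals of $\rho_0$, and*
$$
S_{\rm tot}=I(\rho_0)-I(\rho_\infty).
$$
*Consequently, exactly one of the following holds:*

*i) $\rho(t)\to\bar\rho_0$ in $L^1$, and $S_{\rm tot}=I(\rho_0)$;*

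*ii) $S_{\rm tot}<I(\rho_0)$, and every limit point is a correlated mosaic with at least two tiles.*

*Proof.* By (7), $\sigma$ is integrable in time. Let $\rho(t_j)\to\rho_\infty$ with $t_j\to\infty$, and choose $s_j\in[t_j,t_j+1]$ with $\sigma(\rho(s_j))\to0$. Since
$$
\|\rho(s_j)-\rho(t_j)\|_{\mathcal H}\le C\int_{t_j}^{t_j+1}\sqrt\sigma\,dt\to0,
$$
we also have $\rho(s_j)\to\rho_\infty$. Lemma 2 gives $\sigma(\rho_\infty)=0$, so $\rho_\infty$ is a mosaic.

The marginals and the formula for $S_{\rm tot}$ follow from Proposition 1 and the continuity of $S_{\rm sys}$ on $K_R$. In particular, $I$ takes the same value at all limit points. If this value is zero, compactness gives i). Otherwise ii) holds, since a single tile is a product state. ∎

A tile tends to zero at the boundary of its box. Case i) therefore holds whenever, along some sequence of times tending to infinity, $\rho(t)$ stays bounded away from zero on each compact set.

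### C. A sharp threshold on the torus

Walls between tiles cost Fisher information, and the trajectories of Proposition 3 never have more of it than they start with. This gives a criterion in terms of the initial state.

Fix a smooth positive product density $\mu=\prod_k\mu_k$ on $\mathbb T^n$. Integration by parts gives
$$
F(\rho|\mu):=\|\nabla\log(\rho/\mu)\|^2_{\rho T^{-1}}=F(\rho)+\int q^\mu\rho\,dx, \tag{15}
$$
where $q^\mu$ is the function $q$ of the state $\mu$. It is a sum of functions of one variable, so the last integral is conserved along trajectories. Define
$$
\lambda_k=\inf\Big\{\int_{\mathbb T}|\partial h|^2\mu_k\ :\ h\in H^1(\mathbb T),\ \int_{\mathbb T}h^2\mu_k=1,\ h\text{ has a zero}\Big\}>0,
$$
and set $F_*=4\min_k\lambda_k/T_k$.

**Proposition 6.** *Let $\mathbb X=\mathbb T^n$ and $F(\rho_0|\mu)<F_*$. Then every trajectory with $F(\rho(t))\le F(\rho_0)$ for all $t$ satisfies*
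$$
\rho(t)\to\bar\rho_0\ \text{ in }L^1,\qquad S_{\rm tot}=I(\rho_0).
$$
*For every $\mu$, this statement fails if $F_*$ is replaced by a larger number.*

*Proof.* By (15) and lower semicontinuity, any limit point $\rho_\infty=\sum_jm_j\tau^j$ has $F(\rho_\infty|\mu)<F_*$. Suppose that it has more than one tile. Then no box is the whole torus, so each tile has a factor $\tau^j_k$ with a zero. Taking $h=(\tau^j_k/\mu_k)^{1/2}$ gives $F(\tau^j|\mu)\ge4\lambda_k/T_k\ge F_*$. Hence
$$
F(\rho_\infty|\mu)=\sum_jm_jF(\tau^j|\mu)\ge F_*,
$$
a contradiction. Case i) of Proposition 5 therefore holds.

For sharpness, let $k$ attain the minimum in $F_*$, and let $h$ be nearly optimal for $\lambda_k$. Replacing $h$ by a multiple of $(|h|-\delta)_+$ with $\delta$ small, we may assume that it vanishes on an arc. Take a tile $\tau$ whose $k$-th factor is supported in this arc and whose other factors differ from those of $\mu$. For $0<s<1$, the state
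$$
(1-s)\,h(x_k)^2\mu(x)+s\,\tau(x)
$$
is a correlated mosaic, so it gives a constant trajectory. Choosing first $h$ and then $s$, we can make its Fisher information relative to $\mu$ arbitrarily close to $F_*$. ∎

For uniform $\mu$ we have $\lambda_k=\pi^2$, and the condition becomes
$$
F(\rho_0)<4\pi^2/T_{\max}.
$$
If $\rho_0$ has smooth positive marginals, we may instead take $\mu=\bar\rho_0$. The condition is then $\mathcal E(\rho_0)<F_*$, and the marginals need not be close to uniform.

**Remark 4.** On $\mathbb R^n$ with $\mu$ Gaussian, the zero of $h$ can be placed far in the tail, so $\lambda_k=0$. The same construction then gives correlated mosaics with $F(\cdot\,|\mu)$ arbitrarily small. Thus no positive threshold of this form exists there. $\Box$

## VII. Gaussian States

For Gaussian states no threshold is needed. Let $\rho=\mathcal N(0,\Sigma)$ on $\mathbb R^n$, with $\Sigma>0$. The optimal potential is $U=x'Kx/2$, where $K$ is the unique solution of $K\Sigma T+T\Sigma K=2T^2$ [1, Sec. VI-C]. Equivalently, $K$ is symmetric and
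$$
\Omega=\mathrm{Id}-T^{-1}K\Sigma
$$
is skew-symmetric. The velocity is $v_\rho=T\Omega\Sigma^{-1}x$, and (6) reduces to
$$
\dot\Sigma=T\Omega-\Omega T. \tag{16}
$$

**Proposition 7.** *For every $\Sigma_0>0$, the solution of (16) exists for all $t\ge0$ and converges to the diagonal part of $\Sigma_0$. The corresponding trajectory satisfies*
$$
\mathcal E(\rho(t))\le e^{-\vartheta t/\operatorname{trace}\Sigma_0}\,\mathcal E(\rho_0),\qquad
S_{\rm tot}=\frac12\log\frac{\prod_k(\Sigma_0)_{kk}}{\det\Sigma_0}.
$$

*Proof.* The right-hand side of (16) is smooth in $\Sigma>0$ and has zero diagonal. By Proposition 2, $F=\operatorname{trace}(T^{-1}\Sigma^{-1})$ does not increase. Thus $\Sigma$ and $\Sigma^{-1}$ stay bounded, and the solution is global.

The conditional laws are Gaussian with covariance at most $(\operatorname{trace}\Sigma_0)\,\mathrm{Id}$. So (10) holds with $C_P=\operatorname{trace}\Sigma_0$. Together with $\dot{\mathcal E}=-D$, this gives the decay of $\mathcal E$.

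The Gaussian logarithmic Sobolev inequality gives $I\le\frac12\max_k(T_k\Sigma_{kk})\,\mathcal E$. Hence $I(\rho(t))\to0$, and case i) of Proposition 5 gives the remaining claims. ∎

## VIII. Two Degrees of Freedom

### A. The Brownian gyrator

Let $n=2$ and $T_1>T_2$. Symmetry of $K=T(\mathrm{Id}-\Omega)\Sigma^{-1}$ gives
$$
\Omega_{12}=-\frac{(T_1-T_2)\,\Sigma_{12}}{T_1\Sigma_{11}+T_2\Sigma_{22}}.
$$
The variances are conserved, so (16) is linear, with solution
$$
\Sigma_{12}(t)=\Sigma_{12}(0)\exp\Big(-\frac{(T_1-T_2)^2\,t}{T_1\Sigma_{11}+T_2\Sigma_{22}}\Big).
$$
As the temperatures approach each other, relaxation becomes arbitrarily slow. The final state and the total entropy produced do not change.

**Remark 5.** For any planar state, Gaussian or not, $\dot S_{\rm env}=0$ says that the heat currents are in the Carnot ratio, $\dot Q_1/T_1=-\dot Q_2/T_2$. Their direction is also determined. Put $a_i=-\int\rho\,(v_\rho)_i\,\partial_i\ell\,dx$, so that $a_1+a_2=\sigma$. Lemma 1 applied to truncations of $\ell$ gives $\nabla\ell\in G_\rho$, and then (5) gives $a_1/T_1+a_2/T_2=0$. Therefore
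$$
\dot Q_1+\dot Q_2=T_1a_1+T_2a_2-\|v_\rho\|_\rho^2=(T_1+T_2)\sigma-\|v_\rho\|^2_\rho\ \in\ [T_2\sigma,\,T_1\sigma].
$$
For each nat of mutual information erased, the system absorbs net heat between $T_2$ and $T_1$. $\Box$

### B. Exponential relaxation below the threshold

In two dimensions the mixed derivative in (9) controls the density pointwise. This yields a rate throughout the range of Proposition 6.

**Proposition 8.** *Let $\mathbb X=\mathbb T^2$ and $F(\rho_0|\mu)<\theta F_*$ with $0<\theta<1$. There is a trajectory starting at $\rho_0$, with $F(\rho(t))\le F(\rho_0)$, such that*
$$
\mathcal E(\rho(t))\le2e^{-ct}\,\mathcal E(\rho_0),
$$
*where $c>0$ depends only on $\theta$, $\mu$ and $T$.*

*Proof.* We first show that, for some $C=C(\theta,\mu,T)$,
$$
\mathcal E(\rho)\le C\,D(\rho)\quad\text{for all regular }\rho\text{ with }F(\rho|\mu)\le\theta F_*. \tag{17}
$$

Let $\mathcal C_k$ be the set of probability densities $p=h^2\mu_k$ on the circle with $h\ge0$ and $\int|\partial h|^2\mu_k\le\theta\lambda_k$. This set is compact in the uniform norm, and none of its members has a zero. So $|\log p|\le C_0$ on $\mathcal C_1\cup\mathcal C_2$.

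The $k$-th term of $F(\rho|\mu)$ is an average over lines in direction $k$. Hence the conditional density on at least one such line belongs to $\mathcal C_k$. By convexity of Fisher information, so does the marginal $\rho_k$. It follows that $|\ell|\le2C_0$ on some line $x_1=a$ and on some line $x_2=b$.

Let $M(s)$ be the maximum of $|\ell|$ on $[a,a+s]\times[b,b+1]$, for $0\le s\le1$. Integrating $\partial_{12}\ell$ over rectangles with a corner at $(a,b)$, and using the Cauchy–Schwarz inequality, we get
$$
M(s)\le6C_0+\sqrt d\;e^{M(s)/2},\qquad d:=\int\rho\,(\partial_{12}\ell)^2dx .
$$
If $d<e^{-6C_0-1}$, the continuous function $M$ starts below $6C_0+1$ and can never equal this value. Then $|\ell|\le6C_0+1$ everywhere. The conditional laws have uniformly bounded Poincaré constants, and (10) gives (17).

If instead $d\ge e^{-6C_0-1}$, then $D(\rho)$ is bounded below. Since a conditional mean minimizes the mean square error, (3) gives $\mathcal E(\rho)\le F(\rho|\mu)\le F_*$. So (17) holds in this case too.

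Now take the approximations $\rho^\varepsilon\to\rho$ from the proof of Proposition 3. By (12), (15) and conservation of the marginals of $\rho$, they satisfy the hypothesis of (17) on any bounded time interval once $\varepsilon$ is small.

We also need $\mathcal E(\rho(t))\le\liminf\mathcal E(\rho^\varepsilon(t))$. To see this, write
$$
\mathcal E(\rho^\varepsilon)=\sum_kT_k^{-1}\big\|2\partial_k\sqrt{\rho^\varepsilon}-\sqrt{\rho^\varepsilon}\,\partial_k\log\rho_k^\varepsilon\big\|^2_{L^2}.
$$
Here $\sqrt{\rho^\varepsilon}$ converges in $L^2$. Also, $\log\rho^\varepsilon_k$ converges weakly in $H^1$, because $\rho_k^\varepsilon\in\mathcal C_k$. The functions inside the norms therefore converge in distributions, which gives the inequality.

From (12), (17) and Fatou's lemma, after subtracting $F(\bar\rho_0)$, we obtain
$$
\mathcal E(\rho(t))+\frac1C\int_0^t\mathcal E(\rho(s))\,ds\le\mathcal E(\rho_0).
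$$
So there is a time $t_1\in[2C,4C]$ with $\mathcal E(\rho(t_1))\le\mathcal E(\rho_0)/2$. The state $\rho(t_1)$ satisfies the hypothesis of the proposition with the same $\theta$. Restart the construction there, and repeat. The concatenated curve is a trajectory and satisfies the claim with $c=(\log2)/(4C)$. ∎

The marginals in Proposition 8 are bounded above and below. Their product thus satisfies a logarithmic Sobolev inequality, so $I(\rho(t))$ also decays exponentially.

## IX. Conclusions

Minimizing entropy production at every instant leaves the law of each degree of freedom unchanged and acts only on the correlations. The entropy produced is exactly the correlation lost. Dissipation of Fisher information provides global solutions. For Gaussian solutions, and below a sharp threshold on the torus, it also forces complete decorrelation. In these cases the temperatures set the pace, but they affect neither the final state nor the total cost.

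Two questions remain. We have not proved uniqueness of trajectories, or that they preserve smoothness. Nor do we know whether a smooth, everywhere positive state can evolve toward a correlated mosaic, since the states that show sharpness of the threshold vanish from the start. By Proposition 5, the formation of such walls is the only possible obstruction to complete decorrelation.

## Appendix

### A. Mollification and the entropy rate

Let $\eta$ be the probability density on $\mathbb R^n$ proportional to $e^{-\sqrt{1+|x|^2}}$, and let $\eta_\delta=\delta^{-n}\eta(\cdot/\delta)$. Note that $|\nabla\eta_\delta|\le\eta_\delta/\delta$. A subscript $\delta$ on any other function denotes convolution with $\eta_\delta$, applied to the periodic lift on the torus.

For every state $\rho$ and every $w\in L^2(\rho)$,
$$
\frac{(\rho w)_\delta}{\sqrt{\rho_\delta}}\to\sqrt\rho\,w\quad\text{in }L^2\text{ as }\delta\to0. \tag{18}
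$$
Indeed, by the Cauchy–Schwarz inequality, the square of the left-hand side is at most $(\rho|w|^2)_\delta$. This bound converges to $\rho|w|^2$ almost everywhere and in $L^1$. Hence (18) holds almost everywhere, including on $\{\rho=0\}$, and the generalized dominated convergence theorem applies.

Along a trajectory let $J=\rho v_\rho$, so that $\partial_t\rho_\delta=-\nabla\cdot J_\delta$. Uniformly in time, $|\log\rho_\delta|\le C_\delta(1+|x|)$ and $\int(1+|x|)|J|\,dx\le C$. We may therefore integrate by parts to get
$$
S_{\rm sys}(\rho_\delta(t))-S_{\rm sys}(\rho_\delta(0))=-\int_0^t\!\!\int\frac{J_\delta'\,\nabla\rho_\delta}{\rho_\delta}\,dx\,ds .
$$
The inner integral is uniformly bounded, and by (18) it tends to $\langle v_\rho,\nabla\ell\rangle_\rho$. The left-hand side converges because $\rho_\delta$ stays in a fixed set $K_R$ for $\delta\le1$. This proves the first formula in (2) along trajectories.

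### B. Proof of Lemma 1

Let $w\in L^2(\rho)$ with $\nabla\cdot(\rho w)=0$. We must show that $\langle w,h\rangle_\rho=0$.

The function $u^\delta=(\rho u)_\delta/\rho_\delta$ is smooth, is bounded by $\|u\|_\infty$, and has bounded gradient. It tends to $u$ almost everywhere on $\{\rho>0\}$. Since $(\rho w)_\delta$ is integrable and divergence-free,
$$
0=\int(\rho w)_\delta'\,\nabla u^\delta\,dx=\int\frac{(\rho w)_\delta'\,\big[(\rho h)_\delta+(u\nabla\rho)_\delta-u^\delta(\nabla\rho)_\delta\big]}{\rho_\delta}\,dx .
$$
Apply (18) to $w$, $h$, $u\nabla\ell$ and $\nabla\ell$. The last two terms cancel in the limit, leaving $\langle w,h\rangle_\rho=0$. ∎

### C. Proof of Lemma 2

It suffices to prove both claims along a subsequence of any given subsequence. Put $f^j=\sqrt{\rho^j}$ and $f=\sqrt\rho$. Then $f^j\to f$ strongly in $L^2$ and weakly in $H^1$.

Choose $U^j\in C_c^\infty$ with $\|\nabla U^j-g_{\rho^j}\|_{\rho^j}\to0$. By (4), we may assume that $f^j\nabla U^j$ converges weakly in $L^2$. On $\{f>0\}$ write its limit as $fg$, and set $v=-g-T\nabla\ell$. Then $f^jv_{\rho^j}$ converges weakly in $L^2$ to a field that equals $fv$ on $\{f>0\}$. Consequently,
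$$
\rho^jv_{\rho^j}\to\rho v\ \text{ weakly in }L^1,\qquad\nabla\cdot(\rho T^{-1}v)=0,\qquad\|v\|^2_{\rho T^{-1}}\le\liminf_j\sigma(\rho^j).
$$
By (5), it remains to show that $g\in G_\rho$. The potentials $U^j$ need not be bounded, so we use them as phases.

For rational $\lambda\in[0,1]$, the functions $f^je^{\mathrm i\lambda U^j}$ are bounded in $H^1$, uniformly in $j$ and $\lambda$, and their squared moduli are tight. Along a diagonal subsequence they converge in $L^2$ to $fz_\lambda$, with $|z_\lambda|=1$. The multiplicative law of the exponential passes to the limit, so for $\lambda>\nu$,
$$
z_\lambda\bar z_\nu=z_{\lambda-\nu}\qquad\rho\text{-almost everywhere}.
$$
In the identity
$$
\nabla\big(\rho^je^{\mathrm i\lambda U^j}\big)=f^je^{\mathrm i\lambda U^j}\big(2\nabla f^j+\mathrm i\lambda f^j\nabla U^j\big),
$$
the first factor on the right converges strongly in $L^2$ and the second weakly. Hence
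$$
\nabla(\rho z_\lambda)=z_\lambda\nabla\rho+\mathrm i\lambda\rho z_\lambda g .
$$
Lemma 1, applied to $u=\operatorname{Im}z_\lambda$, shows that $(\operatorname{Re}z_\lambda)\,g\in G_\rho$ for every rational $\lambda\in(0,1]$.

Finally, the family $\{fz_\lambda\}$ is bounded in $H^1$ and has common modulus $f$, so it is precompact in $L^2$. There are therefore pairs $\lambda>\nu$ for which
$$
\|z_{\lambda-\nu}-1\|_\rho=\|z_\lambda-z_\nu\|_\rho
$$
is arbitrarily small. Along a sequence of such pairs, $(\operatorname{Re}z_{\lambda-\nu})\,g\to g$ in $L^2(\rho)$ by dominated convergence. Since $G_\rho$ is closed, $g\in G_\rho$. ∎
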